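# Note on the variational gap of anti-correlated proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Courville bounded the variational gap by the dispersion of the likelihood ratio, and took this as grounds for anti-correlating the samples of a joint proposal. We determine how far that principle goes. Suppose every likelihood ratio is as anti-correlated as possible with the sum of the others. Then the gap exceeds the smallest gap achievable with the same marginal proposals by at most $\frac13\log\frac43\approx0.096$ nats, for every model and every number of samples. An example with three samples attains this value. For exchangeable samples the sharp constant is $\log2-1-\log\log2\approx0.060$. A joint proposal of minimal variance is also within a factor of 16 of the smallest gap.

## 1 Introduction

Consider a model $p(\mathbf v,\mathbf h)$ in which only $\mathbf v$ is observed. Draw $\mathbf h_1,\dots,\mathbf h_K$ from a joint proposal whose marginals $q_1,\dots,q_K$ cover the posterior, and set

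$$W_j=\frac{p(\mathbf v,\mathbf h_j)}{K\,q_j(\mathbf h_j)},\qquad X=\sum_{j=1}^K W_j,\qquad \Delta(W)=\log\mathbb E[X]-\mathbb E[\log X].$$

Since $\mathbb E[X]=p(\mathbf v)$, the quantity $\Delta(W)$ is the *variational gap*. Independent samples give the bound of Burda et al. (2015). Dependent samples were used by Klys et al. (2018), Wu et al. (2019) and Huang et al. (2019).

Huang and Courville (2019) proved that

$$\Delta(W)\le\frac{\sigma_X}{p(\mathbf v)-\sigma_X}+\sigma_{\log X}\qquad\text{if }\sigma_X<p(\mathbf v),$$

where $\sigma$ denotes standard deviation. They concluded that the likelihood ratios should be anti-correlated. Later work gave other upper bounds on the gap (Struski et al., 2023). Mattei and Frellsen (2022) showed that negative dependence, in the sense of the supermodular order, tightens the bound. They also showed that an estimator with smaller variance can have an arbitrarily larger gap. These results leave open how close anti-correlation comes to the best joint proposal.

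We therefore fix the marginals. Let $\Delta_*$ be the infimum of $\Delta(W')$ over all *couplings* $W'$, that is, all random vectors with the same marginal laws as $W$. Write $|x|=\sum_jx_j$, and let $\Gamma$ be the closed support of $W$. We call $W$ *antithetic* if each weight is countermonotonic with the sum of the others:

$$x,y\in\Gamma,\quad x_j>y_j\quad\Longrightarrow\quad |x|-x_j\le|y|-y_j. \tag{$*$}$$

When variances are finite, this says that re-pairing one weight against the rest cannot reduce $\sigma_X$. Our main result is that the largest possible value of $\Delta(W)-\Delta_*$ for antithetic $W$ is

$$c=\tfrac13\log\tfrac43=0.09589\ldots$$

Among exchangeable antithetic $W$, the supremum is

$$c_0=\log2-1-\log\log2=0.05966\ldots$$

Only first moments are assumed.

Condition $(*)$ is the stopping rule of the rearrangement algorithm of Puccetti and Rüschendorf (2012). It is known to be necessary but not sufficient for optimality (Puccetti and Wang, 2015; Bernard and McLeish, 2016). Optimal couplings are known for special marginals (Wang and Wang, 2011). The matrix version of the problem is NP-hard (Haus, 2015), and approximation guarantees exist for the largest row sum (Coffman and Yannakakis, 1984). We know of no earlier guarantee for $\mathbb E[\log X]$ under $(*)$.

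The closest result comes from fair division. Barman et al. (2018) showed that, for identical additive valuations, an allocation that is envy-free up to any good has Nash welfare within a factor $e^{c_0}\approx1.061$ of the optimum. There, any good can be moved to any agent. Here, a value of $W_j$ can only be exchanged for another value of $W_j$, so $(*)$ does not imply their hypothesis, even under exchangeability. Our first example shows that their constant fails for general antithetic weights. Our second example adapts one of theirs.

## 2 Bounding the gap from below via two examples

From now on $W$ is any nonnegative integrable random vector with $\mathbb E[X]>0$. We write $X'=|W'|$ and

$$\varphi(s)=s-1-\log s,\qquad\text{so that}\qquad \Delta(W)=\mathbb E\,\varphi(X/\mathbb E[X]).$$

We first recall the standard reason why variance reduction leads to $(*)$.

**Proposition 1.** *Let $f(s)=s^2$ or $f(s)=\varphi(s/\mathbb E[X])$. Some coupling minimizes $\mathbb E f(X)$. If the minimum is finite, every minimizer is antithetic.*

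*Proof.* The set of couplings is weakly compact, and $f$ is nonnegative and lower semicontinuous, so a minimizer exists.

Suppose $x_j>y_j$ and $|x|-x_j>|y|-y_j$ for some $x,y\in\Gamma$. These inequalities persist on small neighborhoods of $x$ and $y$. Take equal positive masses from the two neighborhoods, pair them independently, and exchange their $j$th coordinates. The marginals are unchanged. In each pair the new sums have the same total as the old sums and lie strictly between them. Strict convexity lowers $\mathbb Ef(X)$. ∎

For $K=2$ the antithetic coupling is unique, hence optimal. This fails with three weights.

**Proposition 2.** *There is an antithetic $W$ with $K=3$ and equal means such that $\Delta(W)=c$ and $\Delta_*=0$. There are exchangeable antithetic $W$ with $\Delta_*=0$ and $\Delta(W)$ arbitrarily close to $c_0$.*

*Proof.* The following two vectors have the same marginals, each of mean $2/3$.

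| probability | $1/6$ | $1/6$ | $1/3$ | $1/3$ |
|---|---|---|---|---|
| $W$ | $(2,1,0)$ | $(0,1,2)$ | $(1,0,1)$ | $(0,1,0)$ |
| $W'$ | $(2,0,0)$ | $(0,0,2)$ | $(1,1,0)$ | $(0,1,1)$ |

For $j=1,3$, the pair $(W_j,X-W_j)$ takes the values $(0,3),(0,1),(1,1),(2,1)$. For $j=2$ it takes the values $(0,2),(1,2),(1,0)$. Thus $(*)$ holds. Now $X'=2$, while $X$ is uniform on $\{1,2,3\}$. Hence $\Delta_*=0$ and $\Delta(W)=\log2-\frac13\log6=c$.

For the second claim, take integers $n\ge2$ and $k\ge0$ with $\rho=k/(n-1)\le1/2$, and let $K=2n$. With probability $\rho$, let $W$ have two entries equal to $n$. Otherwise let it have $n+1$ entries equal to $1$. The other entries are zero, and the positions are uniformly random. A positive entry always has $X-W_j=n$, and a zero entry has $X-W_j>n$, so $(*)$ holds. The mean of $X$ is $\mu=n+1+k$.

With probability $2\rho$, let $W'$ have one entry $n$ and $k+1$ ones. Otherwise let it have $\mu$ ones. Again use random positions. The two vectors have the same expected sum and the same expected number of entries equal to $n$, so their marginals agree. Since $X'=\mu$, we have $\Delta_*=0$. Finally,

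$$\Delta(W)=\log\mu-\rho\log(2n)-(1-\rho)\log(n+1)\longrightarrow c_0$$

as $n\to\infty$ and $\rho\to1/\log2-1$. ∎

The first example comes from a model with three latent states: take $p(\mathbf v,\cdot)=(1,1,0)$, $q_1=q_3=(\frac16,\frac13,\frac12)$, and $q_2$ uniform.

It also extends to every $K>3$ with equal means. Append zeros to both vectors. With a small probability $\delta$, replace the outcome by $L$ times a uniformly chosen new coordinate vector, where $L$ equalizes the means. Then $L$ is large, $(*)$ still holds, and $\Delta(W)-\Delta(W')=(1-\delta)c$.

## 3 Bounding the gap via separable minorants

We now show that nothing is worse than these examples. We must bound $\mathbb E[\log X']-\mathbb E[\log X]$ for an arbitrary coupling $W'$.

Adding $\varepsilon$ to every weight preserves $(*)$ and exchangeability, and monotone convergence lets us send $\varepsilon\downarrow0$ afterwards. After rescaling, we may therefore assume throughout this section that $X'$ is bounded away from zero and

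$$\min_{x\in\Gamma}|x|=1.$$

Fix $\lambda\in(\frac12,1)$ and put $F(s)=\varphi(\lambda s)$. We use weak Kantorovich duality. Suppose $U$ is a sum of integrable functions of single coordinates, with $U(x)\le F(|x|)$ everywhere and $F(|x|)-U(x)\le C$ on $\Gamma$. Since $\mathbb EU(W)=\mathbb EU(W')$,

$$\mathbb E[\log X']-\mathbb E[\log X]=\mathbb EF(X)-\mathbb EF(X')\le C. \tag{1}$$

We build $U$ by charging for coordinates below a base point and giving credit for coordinates above it. Pricing arguments of this general kind are common in the analysis of local search; see Garg et al. (2023).

Let $\psi(s)=F(\max\{s,1/\lambda\})$. This function is convex and nondecreasing, with $0\le\psi\le F$ and $\psi'(s)=(\lambda-1/s)_+$. For $0\le t<\lambda$, put $\psi^*(t)=-\log(1-t/\lambda)$. Then

$$\psi(s)\ge ts-\psi^*(t),\qquad F(s)-ts+\psi^*(t)=\varphi((\lambda-t)s). \tag{2}$$

Choose a base point $z\ge0$ with $|z|\le1$, and nondecreasing *rates* $\theta_j:(0,z_j]\to[0,\lambda]$. For $x\ge0$ write

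$$d_j=(x_j-z_j)_+,\qquad u_j=(z_j-x_j)_+,\qquad s=|x|,\qquad D=|u|.$$

Thus $s=|z|+|d|-D$. We call a positive $d_j$ a *surplus*. Define

$$\eta_j(r)=\int_0^r\theta_j,\qquad \eta(u)=\sum_j\eta_j(u_j),$$

$$b_j(r)=\min\{\psi(|z|+r-|u'|)+\eta(u'):\ 0\le u'\le z,\ u'_j=0\},$$

$$U(x)=\sum_jb_j(d_j)-\eta(u),\qquad R(x)=F(s)-U(x).$$

Taking $u'=0$ gives $0\le b_j(r)\le\psi(1+r)\le\lambda r$, so all terms of $U$ are integrable.

**Proposition 3.** *(a) $U(x)\le\psi(s)$ for every $x\ge0$.*

*(b) Suppose $u_j=0$ and $d_i=0$ for all $i\ne j$. Suppose that, for $i\ne j$, we have $\theta_i\le\theta^+$ on $(0,u_i]$ and $\theta_i\ge\theta^-$ on $(u_i,z_i]$. If $0\le\theta^-\le t\le\theta^+<\lambda$ and $N\ge\sum_{i\ne j}x_i$, then*

$$R(x)\le\varphi((\lambda-t)s)+(t-\theta^-)N+(\theta^+-t)D.$$

*Proof.* (a) If there is no surplus, then $U(x)\le0$. For a surplus $d_j$, let $\alpha=d_j/|d|$ and take $u'=\alpha u$. Since $\psi$ and $\eta$ are convex and $\psi(|z|)=\eta(0)=0$,

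$$b_j(d_j)\le\psi((1-\alpha)|z|+\alpha s)+\eta(\alpha u)\le\alpha(\psi(s)+\eta(u)).$$

Now sum over the surpluses.

(b) For every admissible $u'$, (2) gives

$$\psi(s+D-|u'|)+\eta(u')-\eta(u)\ge ts-\psi^*(t)+\sum_{i\ne j}\int_{u_i}^{u'_i}(\theta_i-t).$$

The $i$th integral is at least $-(t-\theta^-)x_i$ if $u_i'\ge u_i$, and at least $-(\theta^+-t)u_i$ otherwise. Minimize over $u'$ and use the identity in (2). ∎

**Proposition 4.** *If $W$ is antithetic, then $\Delta(W)\le\Delta_*+c$.*

The proof follows the three values of $X$ in the first example. We choose the rates so that $R$ is at most $c$, $c+\beta$ and $c-\beta$ at points resembling those with sums $1$, $2$ and $3$, for a small $\beta>0$. A final correction removes the imbalance.

*Proof.* Let $\lambda<1$ solve $\varphi(\lambda)=c$, so that $0.623<\lambda<0.624$. Put

$$\gamma=\lambda-\tfrac12<\tfrac18,\qquad \beta=c-\varphi(\tfrac32)=0.00135\ldots$$

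We have $F(1)=c$, $F(2)<c$ and $F'(2)=\gamma$. The identity $3c=\log\frac43$ gives

$$\gamma-F(2)=\log2-\tfrac12-c=c+\beta. \tag{3}$$

Take $z\in\Gamma$ with $|z|=1$, labeled so that $z_1$ is its largest coordinate. Define

$$T_j(r)=\sup\{|y|:y\in\Gamma,\ z_j-r<y_j\le z_j\},\qquad \theta_j(r)=\lambda-\kappa(T_j(r)),$$

where

$$\kappa(T)=\begin{cases}\lambda,&T\le2,\\ \lambda-\gamma(T-2),&2\le T\le3,\\ 1/(T-1),&3\le T\le\infty.\end{cases}$$

The rates are nondecreasing, because $T_j$ is nondecreasing and $\kappa$ is nonincreasing.

Fix $x\in\Gamma$. If $r\le u_j$, every $y$ in the supremum has $y_j>x_j$, so $(*)$ gives

$$|y|\le s+y_j-x_j,\qquad\text{and hence}\qquad T_j(r)\le s+u_j. \tag{4}$$

If $d_j=0$ and $r>u_j$, then $x$ itself appears in the supremum, so $T_j(r)\ge s$.

**Step 1: at most one surplus.** If there is none, then $x=z$ by minimality, and we take any $j$. Otherwise let $j$ be the surplus coordinate. Put $T=s+D=1+d_j$. We claim that

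$$R(x)\le c,\qquad\text{and}\qquad R(x)\le c-\beta\ \text{ if }T>2.02. \tag{5}$$

Apply Proposition 3(b) with $\theta^-=\lambda-\kappa(s)$, $t=\theta^+=\lambda-\kappa(T)$ and $N=1-D$. This gives

$$R(x)\le Q:=\varphi(s\kappa(T))+(1-D)(\kappa(s)-\kappa(T)).$$

We bound $Q$ for all $s\ge1$ and $0\le D\le1$. Note that $1\le r\kappa(r)\le\frac32$ for $r\ge2$: this function increases from $2\lambda$ to $\frac32$ on $[2,3]$, and then equals $r/(r-1)$.

*(i) $T\ge3$.* Here $s\ge2$. Substituting $\kappa(T)=1/(T-1)$ gives

$$Q=\varphi(s\kappa(s))-\varphi((T-1)\kappa(s))\le\varphi(\tfrac32).$$

*(ii) $2\le s\le T\le3$.* Here $1\le s\kappa(T)=T\kappa(T)-D\kappa(T)\le\frac32-\frac D2$. Since $\varphi'(r)\ge\frac23(r-1)$ on $[1,\frac32]$,

$$Q\le\varphi(\tfrac32)-\frac{D(2-D)}{12}+\gamma D(1-D)\le\varphi(\tfrac32).$$

*(iii) $s\le2\le T$.* Write $T=2+a$ with $0\le a\le1$. For fixed $a$, the expression $Q$ is convex in $s\in[1+a,2]$. At $s=2$ it is at most $\varphi(\frac32)$ by (ii). At $s=1+a$ it equals $\varphi((1+a)(\lambda-\gamma a))$. The argument increases from $\lambda$ to $1$ with $a$, so this value is at most $c$. For $a>0.02$ it is at most $\varphi(0.63)<0.093<\varphi(\frac32)$.

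*(iv) $T\le2$.* Here $1\le s\le2$ and $Q=F(s)\le c$.

This proves (5).

**Step 2: at least two surpluses.** Comparing $x$ with $z$ in $(*)$ shows that every surplus is at least $s-1$. Since $|d|=s-1+D$, we obtain $s\le1+D\le2$, and every surplus is at most $D\le1$.

Let $T^*$ be the maximum of $T_i(u_i)$ over the $i$ with $u_i>0$, attained at $i=k$. If $T^*\le2$, then $\eta(u)=0$ and $R(x)\le F(s)\le c$. Otherwise write $T^*=2+a$. By (4), we have $0<a\le s-1$ and $u_k\ge2+a-s$. Also $\theta_i\le\gamma a$ on every $(0,u_i]$.

This maximal rate is attained on a long interval. Take $y^n\in\Gamma$ with $x_k<y^n_k\le z_k$ and $|y^n|\to T^*$. By (4),

$$y^n_k\ge z_k-u_k+|y^n|-s.$$

So whenever $r>u_k-(T^*-s)$, the points $y^n$ eventually appear in the supremum defining $T_k(r)$. Hence

$$\theta_k=\gamma a\ \text{ on a subinterval of }(0,u_k]\text{ of length }2+a-s\ge a. \tag{6}$$

Let $\gamma a/2\le t\le\gamma a$. By (2) and $|z|=1$, every surplus satisfies

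$$b_j(d_j)\ge t(1+d_j)-\psi^*(t)-\sum_i\int_0^{z_i}(t-\theta_i)_+\ \ge\ t(s-1)-\psi^*(t)+\sum_i\int_0^{u_i}\min\{t,\theta_i\}.$$

Use this for two surpluses, and use $b_j\ge0$ for the others. The function $\theta_i-2\min\{t,\theta_i\}$ is nonpositive on $(0,u_i]$, and it equals $\gamma a-2t$ on the interval in (6). Therefore

$$R(x)\le F(s)+\gamma a(2+a-s)-2t(1+a)+2\psi^*(t).$$

The right side is convex in $s\in[1+a,2]$. Since $F''\ge\frac14$ on $[1,2]$, its value at $1+a$ minus its value at $2$ is

$$F(1+a)-F(2)+\gamma a(1-a)\ge(\tfrac18-\gamma)(1-a)^2\ge0.$$

Thus

$$R(x)\le F(1+a)+\gamma a-2t(1+a)+2\psi^*(t). \tag{7}$$

If $a\le\frac34$, take $t=\gamma a/2$. The bound becomes $F(1+a)-\gamma a^2+2\psi^*(\gamma a/2)$, which is convex in $a$ because $2\gamma<\frac14$. It equals $c$ at $a=0$. At $a=\frac34$ it is less than $0.004-0.069+0.156<c$. Hence $R(x)\le c$.

If $a>\frac34$, take

$$t=\lambda-\frac1{1+a}=\gamma-\frac{1-a}{2(1+a)}.$$

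Then $t\le\gamma-(1-a)/4\le\gamma a$. Also $t\ge\gamma a/2$, since this holds at $a=\frac34$ and $a=1$ and $t$ is concave in $a$. By (2), $t(1+a)-\psi^*(t)=F(1+a)$. Now (7), the tangent to $F$ at $2$, and (3) give

$$R(x)\le\gamma a-F(1+a)\le\gamma-F(2)=c+\beta.$$

In this last case (6) gives $z_k>\frac34$, so $k=1$ and $\eta_1(u_1)\ge\gamma a^2>0.069$.

**Step 3: the correction.** Define another sum of functions of single coordinates:

$$\widetilde U(x)=U(x)+\beta\,\mathbf 1\{\eta_1(u_1)>0.069\}-\beta\sum_j\mathbf 1\{b_j(d_j)>0.03\}.$$

Since $\psi(2.02)<0.03$, the inequality $b_j(d_j)>0.03$ requires $d_j>1.02$. On $\Gamma$ this happens only at points with a single surplus, where $R\le c-\beta$ by (5). Wherever $R>c$ on $\Gamma$, Step 2 shows that the first indicator equals one. Hence $F(s)-\widetilde U(x)\le c$ on $\Gamma$.

It remains to prove $\widetilde U(x)\le F(s)$ for every $x\ge0$. By Proposition 3(a), we need only consider $x$ with $\eta_1(u_1)>0.069$ and all $b_j(d_j)\le0.03$. Then $\eta(u)-\beta>0.06$ exceeds the sum of any two terms $b_j(d_j)$.

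Let $J=\{j:b_j(d_j)>0\}$. If $J$ has at most two elements, then $\widetilde U(x)<0$. Otherwise delete two elements from $J$ to obtain $J'$. Each deleted surplus exceeds $1/\lambda-1>\frac12$, so $s\ge|d|\ge1+\sum_{J'}d_j$. The convex function $\psi(1+\cdot)$ vanishes at zero and is therefore superadditive. Hence

$$\widetilde U(x)\le\sum_{j\in J'}\psi(1+d_j)\le\psi(s)\le F(s).$$

Applying (1) to $\widetilde U$ completes the proof. ∎

The first example treats its second weight differently from the other two. Symmetry rules this out and improves the constant.

**Proposition 5.** *If $W$ is antithetic and exchangeable, then $\Delta(W)\le\Delta_*+c_0$.*

*Proof.* We may assume $K\ge3$. Take $\lambda=\log2$, so that $F(1)=F(2)=c_0$. Since $\Gamma$ is invariant under permutations, $(*)$ holds across coordinates:

$$x,y\in\Gamma,\quad x_i>y_j\quad\Longrightarrow\quad|x|-x_i\le|y|-y_j. \tag{8}$$

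Let $\zeta\le1/K$ be the smallest coordinate of a point of $\Gamma$ with sum $1$. Let $\Gamma_2$ consist of the points of $\Gamma$ with at least two coordinates above $\zeta$. Let $w$ be the infimum of $\zeta$ and of all coordinates of points in $\Gamma_2$. We use the base point $z=(w,\dots,w)$.

We first show that every $x\in\Gamma$ with at least two surpluses has $s\le2-Kw$, and hence $s+D\le2$. For $y\in\Gamma_2$, apply (8) to two coordinates above $\zeta$ and add the results. This gives

$$|y|\le2-2\zeta-(K-2)w\le2-Kw.$$

If $x\notin\Gamma_2$ has two surpluses, then $w<x_i\le\zeta$ for some $i$. Some $y\in\Gamma_2$ therefore has a coordinate in $[w,x_i)$, and (8) gives $s\le|y|+\zeta-w\le2-Kw$.

Give every coordinate the rate

$$\theta(r)=\psi'\big(\inf\{|y|:y\in\Gamma,\ y_1\le w-r\}\big),$$

with value $\lambda$ if the set is empty. For $x\in\Gamma$, symmetry gives $\theta\le\psi'(s)$ on $(0,u_i]$. If $d_i=0$, then (8) gives $\theta\ge\psi'(s-w)$ on $(u_i,w]$.

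In particular, $R(x)\le F(s)+\psi'(s)D$. If $s\le1/\lambda$, this equals $F(s)\le c_0$. If $s>1/\lambda$ and $s+D\le2$, it is at most $F(s+D)\le c_0$.

In the remaining case $s>1/\lambda$ and $s+D>2$, so there is exactly one surplus. Put $r=\max\{s-w,1/\lambda\}$. Proposition 3(b) applies with

$$\theta^-=\lambda-1/r,\qquad\theta^+=\lambda-1/s,\qquad N+D=(K-1)w\le1-w.$$

We have $1\le s/r\le1+\lambda w$ and $\theta^+-\theta^-\le\lambda^2w/(1+\lambda w)$. Averaging the bounds for $t=\theta^-$ and $t=\theta^+$ gives

$$R(x)\le\frac{\varphi(s/r)+(\theta^+-\theta^-)(1-w)}2\le\frac{\lambda^2}2\left(\frac{w^2}2+\frac{w(1-w)}{1+\lambda w}\right).$$

The last expression increases on $0\le w\le\frac13$. At $w=\frac13$ it is below $0.057<c_0$. Now apply (1). ∎

## 4 Bounding the gap at minimum variance

Proposition 2 shows that $(*)$ gives no multiplicative guarantee. Minimizing the variance globally does give one, which matters when $\Delta_*$ is small.

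**Proposition 6.** *If $W$ minimizes $\operatorname{Var}(X)$ among its couplings and this variance is finite, then $\Delta(W)\le16\Delta_*$. The factor $16$ cannot be replaced by $1.21$.*

The idea is that $\varphi$ is comparable to a quadratic near the mean, while $(*)$ controls both tails.

*Proof.* Normalize $\mathbb E[X]=1$, assume $\Delta_*<\infty$, and let $W'$ attain $\Delta_*$. Both vectors are antithetic by Proposition 1. We use the fact that

$$\frac{\varphi(s)}{(s-1)^2}=\int_0^1\frac{1-r}{(1+r(s-1))^2}\,dr$$

decreases in $s$.

*The upper tail.* The smallest sum on the support of $W'$ is at most $1$. Comparing with a point of that sum in $(*)$ gives $X'\le1+\max_jW'_j$. Hence

$$\mathbb E(X'-3)_+^2\le\sum_j\mathbb E(W_j-2)_+^2\le\mathbb E(X-2)_+^2.$$

Let $H(s)=(s-1)^2-(s-2)_+^2$. Since $\operatorname{Var}(X)\le\operatorname{Var}(X')$,

$$\mathbb EH(X)\le\mathbb E\big[(X'-1)^2-(X'-3)_+^2\big]\le5.1\,\Delta_*. \tag{9}$$

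The last step is a pointwise comparison with $5.1\varphi$. For $s\le3$ it follows from $4/\varphi(3)<5.1$. For $s\ge3$, the minimum of $5.1\varphi(s)-(4s-8)$ is $8-5.1\log(51/11)>0$.

Let $m=\min_\Gamma|x|$. We have $\varphi\le2H$ on $[\frac18,\infty)$, so (9) suffices if $m\ge\frac18$.

*The lower tail.* Suppose $m<\frac18$, and put $\ell(s)=(\log\frac1{4s})_+$. We claim that $(*)$ implies

$$\mathbb E\ell(X)\le\mathbb E\ell(X')+\mathbb P(X<\tfrac14). \tag{10}$$

By the shift used in Section 3, it is enough to prove this for $m>0$. Measure surpluses from a point $z\in\Gamma$ with $|z|=m$. The function $g(r)=\ell(m)-\ell(m+r)$ is concave and nondecreasing for $r\ge0$, with $0\le g(r)\le r/m$. By subadditivity, every $x\ge0$ satisfies

$$\ell(m)-\ell(s)\le\sum_jg(d_j).$$

For $x\in\Gamma$, every surplus is at least $s-m$, and $|d|\le s$. There are three cases.

- If $s\ge\frac14>2m$, there is only one surplus, and $\sum_jg(d_j)\le\ell(m)$.
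- If $m<s<\frac14$, concavity gives $\sum_jg(d_j)\le\frac{s}{s-m}g(s-m)\le g(s-m)+1$.
- If $s=m$, then $\sum_jg(d_j)\le|d|/m\le1$.

Thus $\sum_jg(d_j)\le\ell(m)-\ell(s)+\mathbf 1\{s<\frac14\}$ on $\Gamma$. The left side has the same expectation under $W$ and $W'$, which proves (10).

For $s<\frac14$ we have $\varphi(s)-\ell(s)+1=s+\log4\le2.91H(s)$. Therefore $\varphi\le\ell-\mathbf 1_{[0,1/4)}+2.91H$ everywhere. Since $\ell\le\varphi$, (9) and (10) give

$$\Delta(W)\le(1+2.91\cdot5.1)\Delta_*\le16\Delta_*.$$

*The lower bound.* The following example is modeled on one that Bernard et al. (2014) gave for the convex order. Let $W$ be uniform on $(2,6,0),(0,4,4),(5,0,0)$, and let $W'$ be uniform on $(2,0,4),(0,6,0),(5,4,0)$. Their marginals agree.

In any coupling, $W_2+W_3\in\{0,4,6,8,10\}$. So $|X-7|\ge2$ when $W_1=5$, and $|X-7|\ge1$ otherwise. The vector $W$ attains these bounds and thus minimizes the variance. However,

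$$\frac{\Delta(W)}{\Delta(W')}=\frac{\log(343/320)}{\log(343/324)}>1.21.\qquad∎$$

We have not determined the best constants for global variance minimizers. Nearly minimal variance gives no guarantee at all. Two Bernoulli$(2/3)$ weights have finite $\Delta_*$, but mixing their optimal coupling with any amount of the independent one makes the gap infinite.

Anti-correlation therefore secures almost all of the available reduction in the gap, provided it is carried to the point $(*)$. The following corollary collects the results.

**Corollary 7.** *For every model, every $K$ and all marginal proposals covering the posterior, a joint proposal with antithetic weights satisfies*

$$\log p(\mathbf v)-\mathbb E[\log X]\le\Delta_*+\tfrac13\log\tfrac43.$$

*This constant is best possible for each $K\ge3$. For exchangeable weights, the best constant valid for all $K$ is $\log2-1-\log\log2$. A joint proposal of finite, minimal variance has gap at most $\min\{\Delta_*+c,\ 16\Delta_*\}$, and $c$ may be replaced by $c_0$ if $q_1=\dots=q_K$.*

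*Proof.* Only the last claim remains. Permuting the weights at random preserves their marginals and their sum. The result is an exchangeable variance minimizer, to which Propositions 1 and 5 apply. ∎
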